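# Limits of data-driven regularization in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph and Yu showed that regularized spectral clustering withstands a bounded number of weak nodes, which belong to no well-defined cluster. They also proposed a rule, *DKest*, for choosing the regularization parameter $\tau$. We determine how many weak nodes each procedure tolerates, with sharp constants. Consider $K$ equal clusters with expected degree $d$ and signal eigenvalue $\gamma$. The best $\tau$ tolerates $\gamma$ weak nodes. When $\tau$ is chosen by DKest, the number is $(K-1)\gamma/(2\sqrt d)$ if $\gamma^2<2d^{3/2}$, and $\gamma^2/d$ if $\gamma^2>2d^{3/2}$. Thus the choice can cost a polynomial factor, and the tolerance jumps from order $d^{1/4}$ to order $d^{1/2}$ at an explicit signal strength. We also show that DKest can be inconsistent with no weak nodes at all. In a block model with four equal clusters, where ordinary spectral clustering is consistent and the true Davis–Kahan bound tends to zero, DKest rejects every value of $\tau$ that clusters well.

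## 1 Introduction

Spectral clustering is a standard method for finding communities in a network. The regularized version of Amini et al. [2], denoted RSC-$\tau$, often performs much better than the plain one, but it requires a choice of $\tau$.

Joseph and Yu [10] analyzed RSC-$\tau$ under the stochastic block model (SBM). Their Theorem 7 shows that a large $\tau$ removes the effect of $O(1)$ weak nodes. For practical use they proposed DKest, which estimates the Davis–Kahan bound at each $\tau$ and takes the minimizer. The rule was adopted in the simulations of Su et al. [17], and was among the best methods in a comparison by Li et al. [14]. To our knowledge no guarantee for it, positive or negative, has been proved. This paper makes three contributions.

(a) We find how many weak nodes RSC-$\tau$ tolerates at every $\tau$. The bound $O(1)$ of [10] can be raised to $(1-\varepsilon)\gamma$, and no choice of $\tau$ reaches $(1+\varepsilon)\gamma$. This is done in Section 3.

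(b) We find the corresponding number when $\tau$ is chosen by DKest. Below it, DKest is consistent whatever the graph on the weak nodes. Just above it, there are connected networks on which DKest puts almost all nodes in one cluster. This is done in Section 4.

(c) We construct a correctly specified SBM in which DKest is inconsistent, although the quantity it is meant to estimate tends to zero at small $\tau$. This is done in Section 5.

The two failures have different causes. In (b), a few small cliques and the rest of the graph together fit a $K$-block model better than the true clusters do. In (c), $K$-means misplaces a vanishing fraction of a well-separated cluster, and these few errors inflate the estimated bound by a power of $n$.

Later theory for regularization treats prescribed values of $\tau$ [13, 17], or derives a value from the Bethe Hessian [7]. It is well known that small, nearly isolated sets can capture eigenvectors, and Zhang and Rohe [18] explain regularization in this way. Part (a) is a sharp form of that observation and serves as the benchmark for (b). Outlier nodes have been studied for other algorithms, with stronger adversaries, by Cai and Li [5] and by Stephan and Massoulié [16]. Fan et al. [9] prove guarantees for a different, trace-based tuning criterion.

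### 1.1 Regularized spectral clustering and DKest

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes, with degrees $\hat d_i$. Put $J=\mathbf 1\mathbf 1'/n$ and
$$A_\tau=A+\tau J,\qquad D_\tau=\operatorname{diag}(\hat d_i+\tau),\qquad L_\tau=D_\tau^{-1/2}A_\tau D_\tau^{-1/2},$$
with $0^{-1/2}=0$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The largest eigenvalue of $L_\tau$ is 1, with unit eigenvector $v_\tau\propto D_\tau^{1/2}\mathbf 1$.

Let the columns of $V_\tau$ be orthonormal eigenvectors for the $K$ largest eigenvalues. RSC-$\tau$ returns a partition $\mathcal T=\{T_1,\dots,T_K\}$ that minimizes the $K$-means objective for the rows of $V_\tau$. Ties may be broken arbitrarily.

DKest replaces each entry of $A$ by its average over the corresponding block $T_a\times T_b$. Call the result $\hat P$, and let $\hat{\mathscr L}_\tau$ be the regularized Laplacian of the weighted graph $\hat P$. Then
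$$\mathrm{DKest}_\tau=\frac{\|L_\tau-\hat{\mathscr L}_\tau\|}{\lambda_K(\hat{\mathscr L}_\tau)},\tag{1}$$
taken to be $\infty$ if the denominator is not positive. The rule selects a minimizer $\hat\tau$ over a finite grid. We assume only that **the grid contains a value $\tau_0=O(1)$ and a value at least $n$.**

## 2 The Stochastic Block Model

An SBM has fixed clusters $C_1,\dots,C_K$ and a symmetric matrix $B$. Distinct nodes $i\in C_a$ and $j\in C_b$ are joined independently with probability $P_{ij}=B_{ab}$. The population Laplacian $\mathscr L_\tau$ is the regularized Laplacian of the block-constant matrix $P$. The statistic (1) is intended to estimate the Davis–Kahan bound $\|L_\tau-\mathscr L_\tau\|/\lambda_K(\mathscr L_\tau)$. As in [10], the clustering error is
$$\hat f=\min_\pi\max_a\frac{|C_a\triangle T_{\pi(a)}|}{|C_a|},$$
where $\pi$ ranges over permutations.

### 2.1 Notation

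The number $K\ge2$ is fixed. We write $\|\cdot\|$ for the spectral or Euclidean norm, and error terms in matrix identities refer to this norm. The letter $c$ denotes a positive constant that may change from line to line. The notation $\lesssim$ hides constants, and $\tilde O$ also hides powers of $\log n$. Estimates on random quantities hold on an event of probability tending to one, uniformly in $\tau$.

For a partition $\mathcal C$, let $Z_{\mathcal C}$ have columns $\mathbf 1_{C_a}/\sqrt{|C_a|}$, and let $\Pi_{\mathcal C}=Z_{\mathcal C}Z_{\mathcal C}'$. Thus $\hat P=\Pi_{\mathcal T}A\Pi_{\mathcal T}$.

### 2.2 Cluster recovery and the estimated bound

For an $n\times K$ matrix $V$ with orthonormal columns, the $K$-means objective is
$$\|V-\Pi_{\mathcal T}V\|_F^2=K-\operatorname{tr}(\Pi_{\mathcal T}VV')=\tfrac12\|\Pi_{\mathcal T}-VV'\|_F^2.\tag{2}$$
The first lemma is a standard type of stability statement; compare [15].

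**Lemma 1.** *Let $\mathcal C$ be a partition into $K$ sets. Suppose $\|VO-Z_{\mathcal C}\|_F\le\eta$ for an orthogonal matrix $O$, where $\eta$ is below a small constant. Then, after relabeling, the $K$-means partition satisfies $|C_a\triangle T_a|\lesssim\eta^2|C_a|$. Moreover, if $i\in C_a\cap T_b$ with $a\ne b$, then row $i$ of $VO-Z_{\mathcal C}$ has norm at least $\frac14(|C_a|^{-1}+|C_b|^{-1})^{1/2}$.*

The second lemma controls DKest without any knowledge of the partition.

**Lemma 2.** *Consider the minimum of $y'A_\tau y/y'D_\tau y$ over nonzero $y$ that are constant on each $T_a$, with $0/0=0$. If this minimum or $\lambda_K(\hat{\mathscr L}_\tau)$ is positive, the two are equal. In that case $\lambda_K(\hat{\mathscr L}_\tau)\le\lambda_K(L_\tau)$ and*
$$\max\{\lambda_{K+1}(L_\tau),\,-\lambda_n(L_\tau)\}\le \mathrm{DKest}_\tau\cdot\lambda_K(L_\tau).\tag{3}$$

Both lemmas are proved in Appendix A.

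## 3 Tolerance of regularization to weak clusters

We use the model of [10, Section 4]. A set $S$ of $N$ strong nodes is divided into $K$ equal clusters, with edge probability $p$ within clusters and $q<p$ between them. There are $m=n-N$ weak nodes, and the graph among them is arbitrary. Strong–weak pairs are joined independently, with probabilities at most $b_{sw}$. The error $\hat f$ refers to the strong clusters. Put
$$d=\frac NK\big(p+(K-1)q\big),\qquad \gamma=\frac NK(p-q),\qquad \theta=\frac\gamma d.$$

We keep the first and third assumptions of [10], which read
$$\frac{\gamma^2}{d\log n}\to\infty,\qquad b_{sw}\lesssim\frac{\sqrt{d\log n}}{n}.\tag{4}$$
Their second assumption is $m=O(1)$. We drop it and work in the range
$$q\gtrsim p,\qquad d=o(n^{2/3}),\qquad m\le\min\{d,2\gamma\}.\tag{5}$$
The first condition in (5) says that $\theta$ stays away from 1.

**Theorem 3.** *Assume (4) and (5), fix $\varepsilon>0$, and let*
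$$m_\tau=\frac{\gamma\tau}{d-\gamma+\tau}.$$
*With probability tending to one, the following hold for all $\tau\ge0$.*

*i) If $m-1\le(1-\varepsilon)m_\tau$, then RSC-$\tau$ has $\hat f=o(1)$.*

*ii) If $m\ge2$, $m-1\ge(1+\varepsilon)m_\tau$, and the weak nodes form an isolated clique, then RSC-$\tau$ has $\hat f\ge1-o(1)$.*

The proof is in Appendix B. Since $m_\tau$ increases to $\gamma$, any $\tau$ with $\tau/d\to\infty$ tolerates $(1-\varepsilon)\gamma$ weak nodes. A clique on $(1+\varepsilon)\gamma$ nodes defeats all values of $\tau$ at once.

## 4 DKest with strong and weak clusters

Our grid contains a value of $\tau$ that tolerates nearly $\gamma$ weak nodes. The following theorem, our main result, shows how much of this tolerance survives the selection. Define
$$m_*=\begin{cases}\dfrac{(K-1)\gamma}{2\sqrt d}&\text{if }\limsup\gamma^2/d^{3/2}<2,\\[2ex]\dfrac{\gamma^2}{d}&\text{if }\liminf\gamma^2/d^{3/2}>2.\end{cases}\tag{6}$$

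**Theorem 4.** *Assume (4) and (5), and fix a small $\varepsilon>0$. For i) and ii), assume one of the two cases in (6). The conclusions below hold with probability tending to one.*

*i) If $m\le(1-\varepsilon)m_*$, then RSC-$\hat\tau$ has $\hat f=o(1)$.*

*ii) There is a model with $m\le(1+\varepsilon)m_*$ in which the graph is connected and RSC-$\tau$ has $\hat f=o(1)$ for all $\tau\ge n$, but RSC-$\hat\tau$ puts all but $o(m)$ strong nodes in a single cluster.*

*iii) If the Frobenius norm is used in (1), the conclusion of ii) holds with $m\to\infty$ arbitrarily slowly.*

The proof is in Appendix B. As an illustration, take $K=2$ and $\gamma=d^{0.7}$. The best $\tau$ tolerates about $d^{0.7}$ weak nodes, whereas DKest tolerates about $d^{0.2}/2$.

To see where (6) comes from, let the weak nodes form $K-1$ cliques with sizes between $k$ and $k_1$. At small $\tau$, the algorithm returns the cliques and $S$. The eigen gap is then nearly 1. The residual consists of the true signal $\theta$ and the negative eigenvalues of the cliques. At large $\tau$, the algorithm returns the true clusters, and the residual consists of the noise and the largest clique. So DKest compares
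$$\max\Big\{\frac\gamma d,\frac1k\Big\}\qquad\text{with}\qquad\frac{\max\{2\sqrt d,\,k_1\}}{\gamma}.$$
To first order, $m_*$ is the least total clique size that makes the first quantity the smaller one. Part i) says that no other arrangement of the weak nodes does more damage.

**Remark.** Since $m_*\to\infty$, part i) proves that DKest is consistent in the setting $m=O(1)$ of [10], within the range (5). The Frobenius norm is suggested in [10, Section 6] as a faster substitute that behaved similarly in simulations. Part iii) shows that it is far less robust.

## 5 DKest under a correctly specified model

Weak nodes make the fitted $K$-block model wrong. We now show that DKest can fail when the model is right.

Take $K=4$ clusters of size $\ell=n/4$. For a sequence $\omega=\omega_n$, put
$$\rho=(\log n)^{-2},\qquad d=5\rho\ell,\qquad\gamma=\sqrt{\omega d},\qquad\xi=\frac{\gamma}{2\ell},$$
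and let
$$B=\begin{pmatrix}1/2&1/n&1/n&1/n\\1/n&3\rho&\rho&\rho\\1/n&\rho&2\rho+\xi&2\rho-\xi\\1/n&\rho&2\rho-\xi&2\rho+\xi\end{pmatrix}.\tag{7}$$
This matrix is positive definite, and all expected degrees are at least of order $n/\log^2n$. Only $C_3$ and $C_4$ are hard to tell apart, and $\omega$ is their signal-to-noise ratio.

**Theorem 5.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, if $\omega\to\infty$ and $\omega\le c_0\log n$, the following hold with probability tending to one.*

*i) For $\tau=O(1)$, the Davis–Kahan bound is $O(\omega^{-1/2})$ and $\hat f=O(1/\omega)$.*

*ii) Every $\tau\ge0$ with $\hat f\le\varepsilon_0$ has $\mathrm{DKest}_\tau\ge n^{0.4}$.*

*iii) Every $\tau\ge n/100$ has $\mathrm{DKest}_\tau\le n^{0.3}$.*

*Consequently RSC-$\hat\tau$ has $\hat f>\varepsilon_0$.*

The proof is in Appendix C. Its idea is as follows. The eigenvector that separates $C_3$ from $C_4$ carries noise on $C_2$. Whenever this eigenvector is used, $K$-means misplaces at least of order $n^{0.9}$ nodes of $C_2$. Their share of $\hat f$ vanishes, but their rows in $\hat P$ are badly wrong.

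At large $\tau$, the fourth eigenvector is instead pure noise on $C_1$. The algorithm then splits $C_1$ and merges $C_3$ with $C_4$. This wrong partition misplaces far fewer nodes of the well-separated clusters, and DKest prefers it.

## 6 Discussion

The results leave the consistency theorems of [10] intact, and they show that selecting $\tau$ can be much less reliable than the best fixed choice. Removing small values from the grid is only a partial remedy. By Theorem 3, a grid that starts at the average degree is safe against $o(\gamma)$ weak nodes. In model (7), however, the average degree exceeds $n/100$, so every point of such a grid fails.

Our analysis assumes exact minimization of the $K$-means objective. It does not cover the degree-corrected variant of DKest in [10], or the window $\gamma^2=(2+o(1))d^{3/2}$. We also do not know whether a signal-to-noise ratio above a large multiple of $\log n$ makes DKest consistent in every balanced SBM.

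## Appendix A. Standard tools and proofs for Section 2

We use the following published results.

* **Davis–Kahan** [4, Section VII.3]. Let $X$ be symmetric, let $U$ have orthonormal columns, and suppose $\|XU-U\Lambda\|\le r$ with $\Lambda\succeq aI$. Then the component of $U$ along the eigenvectors of $X$ with eigenvalues at most $b<a$ has norm at most $r/(a-b)$.

* **Norm bound** [12, Theorem 4.9]. Let $X$ be symmetric and $n\times n$, with independent centered entries bounded by 1. If the variances in each row sum to at most $\sigma^2$ and $\sigma^2/\log n\to\infty$, then $\|X\|\le(2+o(1))\sigma$.

* **Semicircle law** [19]. For the centered adjacency matrix of the strong nodes in Section 3, divided by $\sqrt d$, the spectral distribution converges to the semicircle law on $[-2,2]$.

* **Rigidity and delocalization** [8]. Let $X$ be a symmetric $\ell\times\ell$ matrix of independent uniform signs, and fix $a>0$. With probability tending to one, every eigenvalue of $X/\sqrt\ell$ is within $\ell^{-2/3+a}$ of the corresponding semicircle quantile, and every entry of every unit eigenvector is at most $\ell^{-1/2+a}$ in absolute value.

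### A.1 Proof of Lemma 1

By (2) and optimality, $\|\Pi_{\mathcal T}-\Pi_{\mathcal C}\|_F\le4\eta$. Hence the numbers $\alpha_{ab}=|C_a\cap T_b|^2/(|C_a||T_b|)$ sum to at least $K-8\eta^2$. Each row and column sum is at most 1, so each is at least $1-8\eta^2$.

The sum of row $a$ is a weighted average of the ratios $|C_a\cap T_b|/|T_b|$. So one of these ratios is at least $1-8\eta^2$. The other entries in that column then total at most $8\eta^2$, which gives $\alpha_{ab}\ge1-16\eta^2$. This proves the first claim.

It follows that $\|Z_{\mathcal T}-Z_{\mathcal C}\|\lesssim\eta$ after relabeling. The mean of the rows of $VO$ over $T_a$ is therefore $(e_a+O(\eta))/\sqrt{|C_a|}$. In an optimal partition each row is assigned to a nearest mean, so the second claim follows from the triangle inequality. ∎

We also use the elementary converse
$$\|\Pi_{\mathcal T}-\Pi_{\mathcal C}\|\lesssim\|Z_{\mathcal T}-Z_{\mathcal C}\|\lesssim\max_a\big(|C_a\triangle T_a|/|C_a|\big)^{1/2}.\tag{8}$$

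### A.2 Proof of Lemma 2

If $y$ is constant on each $T_a$, replacing $A$ by $\hat P$ changes neither $y'A_\tau y$ nor $y'D_\tau y$. Also $\hat{\mathscr L}_\tau=\Pi_{\mathcal T}\hat{\mathscr L}_\tau\Pi_{\mathcal T}$. The Courant–Fischer formula gives the equality and the comparison with $\lambda_K(L_\tau)$.

When $\lambda_K(\hat{\mathscr L}_\tau)>0$, all later eigenvalues of $\hat{\mathscr L}_\tau$ vanish. Weyl's inequality then gives (3). ∎

## Appendix B. Proof of the results in Sections 3 and 4

Let $A_{ss},A_{sw},A_{ww}$ be the blocks of $A$, padded with zeros. Put $J_S=\mathbf 1_S\mathbf 1_S'/N$. Let the $K-1$ columns of $U$ be an orthonormal basis of the vectors that are supported on $S$, are constant on strong clusters, and sum to zero. Then
$$A_{ss}=dJ_S+\gamma UU'+W,$$
where $W$ is centered apart from its diagonal entries $-p$. We work on the event where the following hold.

**(B1)** $\|W\|\le(2+o(1))\sqrt d$ and $\lambda_{K+1}(W)\ge(2-o(1))\sqrt d$.

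**(B2)** $(J_S+UU')W(J_S+UU')=o(\sqrt d)$, and each row of $WU$ has norm $o(\gamma/\sqrt n)$.

**(B3)** Each strong node has degree $(1+o(1))d$ and $O(\log n)$ weak neighbors. Each weak node has $o(d)$ strong neighbors. In particular, all degrees are at most $(1+o(1))d$.

**(B4)** $\|A_{sw}\|=o(\sqrt d)$ and $\sum_{i\in S}(\hat d_i-d)^2\lesssim nd$.

Here (B1) follows from Appendix A. Bernstein's inequality gives (B2) and (B3), using (4) and $mb_{sw}=o(\sqrt{\log n})$. For (B4), the norm bound gives $\|A_{sw}\|\lesssim b_{sw}\sqrt{nm}+(d\log n)^{1/4}$. Finally, $\|W\mathbf 1\|^2\lesssim nd$ and $E\|A_{sw}\mathbf 1\|^2\lesssim n\log n=o(nd)$.

### B.1 The Laplacian at all values of $\tau$

Write
$$s=\frac\gamma{d+\tau},\qquad M=L_\tau-v_\tau v_\tau',\qquad H=D_\tau^{-1/2}A_{ww}D_\tau^{-1/2}.$$
The spectrum of $M$ is that of $L_\tau$ with the top eigenvalue replaced by zero. Applying $2|y_iy_j|\le y_i^2+y_j^2$ to each weak edge gives
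$$\|H\|\le\frac{m-1}{m-1+\tau}\tag{9}$$
for $m\ge2$. For $m\le1$ we have $H=0$.

**Lemma 6.** *Uniformly in $\tau\ge0$, we have $v_\tau=\mathbf 1_S/\sqrt N+o(1)$ and $M=sUU'+H+o(s)$.*

*Proof.* The first claim follows from (B3) and $m=o(n)$. Put $Q=I-v_\tau v_\tau'$, so that $M=QL_\tau Q$. We treat the parts of $A_\tau$ in turn.

The part $\gamma UU'+W$ contributes $sUU'+o(s)$, by (B1), (B3) and $U'v_\tau=o(1)$.

For the strong–weak edges, Cauchy–Schwarz and (B3) give $\|A_{sw}y\|^2\lesssim\log n\sum_i\hat d_iy_i^2$. Their contribution is thus $O(\sqrt{\log n/(d+\tau)})$, which is $o(s)$ for $\tau\le d$. For $\tau>d$ it is $O(\|A_{sw}\|/\tau)=o(s)$.

For the weak edges, the vector $Hv_\tau$ has at most $m$ nonzero entries, each $O\big(m/\sqrt{(m+\tau)n(d+\tau)}\big)$. Since $(d+\tau)/(m+\tau)\le d/m$,
$$(d+\tau)\|Hv_\tau\|\lesssim m\sqrt{d/n}=o(\gamma).$$
Hence $QHQ=H+o(s)$.

It remains to treat $dJ_S+\tau J$. Let $x\perp v_\tau$ be a unit vector, and put $y=D_\tau^{-1/2}x$ and $t_i=\hat d_i+\tau$. Then $\sum t_iy_i=0$ and $\sum t_iy_i^2\le1$. By (B4),
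$$(d+\tau)|\mathbf 1_S'y|\le\Big|\sum_{i\in S}(\hat d_i-d)y_i\Big|+\Big|\sum_{i\notin S}t_iy_i\Big|\lesssim\sqrt{\frac{nd}{d+\tau}}+\sqrt{m(d+\tau)}.$$
For $\tau>0$, similarly,
$$(d+\tau)|\mathbf 1'y|=\Big|\sum_i(\hat d_i-d)y_i\Big|\lesssim\sqrt{\frac{nd}{d+\tau}}+d\sqrt{\frac m\tau}.$$
Therefore $0\le y'(dJ_S+\tau J)y\lesssim(1+md/n)/(d+\tau)=o(s)$. ∎

Let $\tilde{\mathcal C}$ be the partition into strong clusters with the weak nodes added to $C_K$.

**Corollary 7.** *If $\lambda_{K+1}(L_\tau)\le(1-c)s$, then RSC-$\tau$ has $\hat f=o(1)$.*

*Proof.* Lemma 6 gives $MU=sU+o(s)$, and at most $K-1$ eigenvalues of $M$ exceed $(1-c)s$. By Davis–Kahan, $V_\tau V_\tau'=J_S+UU'+o(1)=\Pi_{\tilde{\mathcal C}}+o(1)$. Apply Lemma 1. ∎

### B.2 Proof of Theorem 3

For $\tau>0$ we have $m_\tau/(m_\tau+\tau)=s\le\theta\le1-c$. Hence $\|H\|\le(1-c)s$ in case i), by (9). In case ii), $H$ has exactly one positive eigenvalue, and it equals $(m-1)/(m-1+\tau)\ge(1+c)s$. Both statements also hold at $\tau=0$. Part i) now follows from Lemma 6 and Corollary 7.

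For ii), let $z$ be the normalized indicator of the clique. Lemma 6 and Davis–Kahan give
$$V_\tau V_\tau'=J_S+zz'+\Pi_0+o(1),$$
where $\Pi_0$ projects onto a $(K-2)$-dimensional subspace of the range of $U$.

Consider the partitions that keep the clique as one cluster and merge two strong clusters. Averaged over the merged pair, their objective (2) is $(K-2)/(K-1)+o(1)$. On the other hand, any partition has objective at least
$$1-\|\Pi_{\mathcal T}z\|^2-o(1)\ge1-\frac{m}{\min_a|T_a|}-o(1).$$
So an optimal partition has a cluster of size $O(m)=o(n)$, and $\hat f\ge1-o(1)$. ∎

### B.3 DKest at large $\tau$

**Lemma 8.** *Let $\nu=\max\{2\sqrt d,m\}$. If $m\le(1-c)\gamma$ and $\tau\ge n$, then $\mathrm{DKest}_\tau\le(1+o(1))\nu/\gamma$.*

*Proof.* Write $X^\circ=(I-J)X(I-J)$. Let $X$ be a symmetric nonnegative matrix with row sums at most $2d$. Denote its regularized Laplacian by $L(X)$, and the top eigenvector by $v=\mathbf 1/\sqrt n+O(d/\tau)$. Expanding the inverse square roots of the degrees gives
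$$\tau L(X)=\tau J+X-\tfrac12(XJ+JX)+O(d^2/\tau),\qquad \tau\big(L(X)-vv'\big)=X^\circ+O(d^2/\tau).\tag{10}$$
The second identity follows from the first by multiplying by $I-vv'$ on each side. Both apply to $A$ and to $\hat P$, and $d^2/\tau=o(\sqrt d)$ by (5).

Write $A=dJ+\gamma UU'+Y$. By (5), $\|J-J_S\|=\sqrt{m/n}=o(\nu/d)$. Hence
$$Y=W+A_{ww}+o(\nu),\qquad\|Y\|\le(1+o(1))\nu.$$
By (10), $\tau M=\gamma UU'+Y^\circ+o(\nu)$. In particular $\lambda_K(\tau M)\le(1-c)\gamma$.

Put $\tilde U=U+WU/\gamma$. From (B1) and (B2),
$$\tau M\tilde U=\gamma\tilde U+o(\nu),\qquad \tilde U'\tilde U=I+o(\nu/\gamma).$$
By Davis–Kahan, there is an orthogonal $O$ with $V_\tau O=[\mathbf 1/\sqrt n,\ \tilde U]+o(\nu/\gamma)$.

The matrix $[\mathbf 1/\sqrt n,\ U]$ is within $O(\sqrt{m/n})=o(\nu/\gamma)$ of a rotation of $Z_{\tilde{\mathcal C}}$. Each row of $WU/\gamma$ is $o(n^{-1/2})$. By the second part of Lemma 1, only $o(n\nu^2/\gamma^2)$ nodes are therefore misplaced relative to $\tilde{\mathcal C}$. By (8), $\Pi_{\mathcal T}=J_S+UU'+o(\nu/\gamma)$.

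Using $\Pi_{\mathcal T}J=J$ and (B2), we obtain
$$\hat P=dJ+\gamma UU'+o(\nu).$$
Thus $X=A-\hat P$ has norm at most $(1+o(1))\nu$. Since $JXJ=0$, the two identities in (10) give
$$\tau(L_\tau-\hat{\mathscr L}_\tau)=\tfrac12(X+X^\circ)+o(\nu),\qquad\tau\lambda_K(\hat{\mathscr L}_\tau)=\gamma+o(\nu).$$
The lemma follows. ∎

### B.4 Proof of Theorem 4 i)

All quantities are evaluated at $\hat\tau$, and we abbreviate $\lambda_j=\lambda_j(L_{\hat\tau})$. By Lemma 8, $\delta:=\mathrm{DKest}_{\hat\tau}\le(1+o(1))\nu/\gamma$. We verify the condition of Corollary 7.

In the second case of (6), $\nu\le(1-c)\gamma^2/d$, so $\delta\le(1-c)\theta$. Lemma 6 and (9) give $\lambda_K\le(1+o(1))d/(d+\hat\tau)$. By (3), $\lambda_{K+1}\le(1-c)s$.

In the first case, $m\lesssim d^{1/4}$, so $\delta\le(2+o(1))\sqrt d/\gamma=o(1)$. Suppose that $\lambda_{K+1}\ge s/2$. Then (3) gives $s\le2\delta\lambda_K$. By Lemma 6, $H$ has $K-1$ eigenvalues of size at least $(1-o(1))\lambda_K$.

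The matrices $H$ and $UU'$ have disjoint supports. So Lemma 6 and (3) also show that every eigenvalue of $H$ is at least
$$-\delta\lambda_K-o(s)=-(1+o(1))\delta\lambda_K.$$
But $H$ has zero trace and rank at most $m$. Therefore
$$K-1\le(1+o(1))\,m\delta\le(1+o(1))(1-\varepsilon)(K-1),$$
which is a contradiction. Hence $\lambda_{K+1}<s/2$. ∎

### B.5 Proof of Theorem 4 ii) and iii)

Let the weak nodes form disjoint cliques $R_1,\dots,R_{K-1}$. The first has size $k_1$ and the others have size $k$, where
$$k\to\infty,\qquad k_1/\log k_1\le k\le k_1,\qquad m\le(1-c)\gamma.$$
One node in each clique is joined to each strong node with probability $(\log k)/n$. There are no other edges at weak nodes.

Assumption (4) holds. With probability tending to one, each clique has between 1 and $r=2\log k$ outgoing edges, and the graph is connected. By Theorem 3, RSC-$\tau$ has $\hat f=o(1)$ for $\tau\ge n$. Let $\mathcal R=\{S,R_1,\dots,R_{K-1}\}$.

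**Lemma 9.** *In this model:*

*a) $\lambda_K(\hat{\mathscr L}_{\tau_0})\to1$ and $\mathrm{DKest}_{\tau_0}\le(1+o(1))\max\{\theta,1/k\}$.*

*b) If $\lambda_K(L_\tau)\ge(1+c)s$, then RSC-$\tau$ puts all but $o(m)$ strong nodes in one cluster.*

*Proof.* For a), define a block diagonal matrix $L^*$. Its block on $S$ is the $\tau_0$-regularized Laplacian of the strong graph alone. Its block on $R_j$ is $(\mathbf 1\mathbf 1'-I)/(|R_j|-1+\tau_0)$, with top eigenvalue $h_j\to1$. Put $\Lambda=\operatorname{diag}(1,h_1,\dots,h_{K-1})$.

The top eigenvector of the block on $S$ has entries $(1+o(1))/\sqrt N$. It is within $O(d^{-1/2})=o(\theta)$ of $\mathbf 1_S/\sqrt N$. Lemma 6, applied to the strong graph, gives
$$\|L^*-Z_{\mathcal R}\Lambda Z_{\mathcal R}'\|\le(1+o(1))\max\{\theta,1/k\}.\tag{11}$$

Next compare $L_{\tau_0}$ with $L^*$. In each clique, one row and column of norm $O(k^{-1/2})$ is rescaled by $1-O(r/k)$. The outgoing edges add $O(r)$ entries of size $O((kd)^{-1/2})$. The changes in the strong degrees and in the term $\tau_0J$ contribute $O(1/d)$. Hence
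$$\|L_{\tau_0}-L^*\|\lesssim\eta:=rk^{-3/2}+\sqrt{r/(kd)}+1/d.$$
This quantity is both $o(\max\{\theta,1/k\})$ and $o(k_1^{-1/2})$.

The matrix $L^*$ has a constant gap after its $K$th eigenvalue. By Davis–Kahan, for some orthogonal $O$, the matrix $V_{\tau_0}O-Z_{\mathcal R}$ has norm $o(1)$ and each of its rows has norm $o(k_1^{-1/2})$. Lemma 1 shows that $\mathcal T=\mathcal R$ exactly.

In the basis $Z_{\mathcal R}$, the entries of $\hat{\mathscr L}_{\tau_0}$ are
$$\frac{\mathbf 1_{T_a}'A_{\tau_0}\mathbf 1_{T_b}}{\big(\mathbf 1_{T_a}'D_{\tau_0}\mathbf 1_{T_a}\cdot\mathbf 1_{T_b}'D_{\tau_0}\mathbf 1_{T_b}\big)^{1/2}}=\Lambda_{ab}+O(r/k^2+1/d).$$
Together with (11), this proves a).

For b), the block of $H$ on $R_j$ is a rank-one matrix minus a positive diagonal matrix. It has one positive eigenvalue, whose eigenvector is within $o(1)$ of the normalized indicator of $R_j$. By Lemma 6 and the hypothesis, all $K-1$ of these eigenvalues exceed $(1+c/2)s$. The other eigenvalues of $sUU'+H$ are at most $s$. Hence $V_\tau V_\tau'=\Pi_{\mathcal R}+o(1)$, and Lemma 1 gives b). ∎

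*Proof of ii).* Interlacing and (B1) give $\lambda_{K+1}(A)\ge(2-o(1))\sqrt d$. Also, $A_{ss}$ has $K$ eigenvalues of size at least $(1-o(1))\gamma$, and $A_{ww}$ has the eigenvalue $k_1-1$. So (B4) gives $\lambda_{K+1}(A)\ge k_1-o(\sqrt d)$. Since $\tau J\succeq0$, the Courant–Fischer formula and (B3) yield, for every $\tau$,
$$\lambda_{K+1}(L_\tau)\ge(1-o(1))\frac{\max\{2\sqrt d,k_1\}}{d+\tau}.$$
Combine this with (3), Lemma 9 a) and $\mathrm{DKest}_{\hat\tau}\le\mathrm{DKest}_{\tau_0}$. At $\hat\tau$ we obtain
$$\frac{\lambda_K(L_{\hat\tau})}{s}\ge(1-o(1))\frac{\max\{2\sqrt d,k_1\}}{\gamma\max\{\theta,1/k\}}.\tag{12}$$

In the first case of (6), take $k=k_1=\lfloor(1+\varepsilon)\gamma/(2\sqrt d)\rfloor$. The right side of (12) is then at least $(1-o(1))\min\{2d^{3/2}/\gamma^2,\,1+\varepsilon\}$.

In the second case, take $k_1=\lfloor(1+\varepsilon/2)\gamma^2/d\rfloor$ and $k=\lceil k_1/\log k_1\rceil$. Then $k\theta\to\infty$, and the right side of (12) is at least $1+\varepsilon/2-o(1)$.

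In both cases $m\le(1+\varepsilon)m_*\le(1-c)\gamma$, and Lemma 9 b) applies. ∎

*Proof of iii).* Let $k=k_1\to\infty$ slowly. Counting edges gives $\|L_{\tau_0}\|_F=(1+o(1))\sqrt{n/d}$, while $\|\hat{\mathscr L}_{\tau_0}\|_F\le\sqrt K$. By Lemma 9 a), the Frobenius criterion at $\tau_0$ equals $(1+o(1))\sqrt{n/d}$.

For any $\tau$, the matrix $D_\tau^{-1/2}A_{ss}D_\tau^{-1/2}$ has Frobenius norm $(1+o(1))\sqrt{nd}/(d+\tau)$ and spectral norm $O(d/(d+\tau))$. The strong block of $L_\tau-\hat{\mathscr L}_\tau$ differs from it by a matrix of rank at most $K+1$. By the Eckart–Young theorem,
$$\|L_\tau-\hat{\mathscr L}_\tau\|_F\ge(1-o(1))\frac{\sqrt{nd}}{d+\tau}.$$
By Lemma 2, the selected $\tau$ therefore has $\lambda_K(L_\tau)\ge(1-o(1))d/(d+\tau)\ge(1+c)s$. Apply Lemma 9 b). ∎

## Appendix C. Proof of Theorem 5

Let $R=C_2\cup C_3\cup C_4$ and $\mathcal G=\{G_1,G_2,G_3\}=\{C_1,C_2,C_3\cup C_4\}$. Put $Q=I-\Pi_{\mathcal G}$ and $u=(\mathbf 1_{C_3}-\mathbf 1_{C_4})/\sqrt{2\ell}$.

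Let $P_0$ be $P$ with $\xi$ and the entries $1/n$ replaced by zero. It has the same range as $\Pi_{\mathcal G}$, and its nonzero eigenvalues are $\ell/2$, $5\rho\ell$ and $2\rho\ell$. Write
$$A=P_0+\gamma uu'+W,\qquad W=W_1+W_R+O(\log n),$$
where $W_1$ and $W_R$ are the blocks of $W$ on $C_1$ and $R$. The error term holds because each node has $O(\log n)$ edges between these two sets. The degrees are $\ell/2+\tilde O(\sqrt n)$ on $C_1$ and $d+\tilde O(\sqrt n)$ on $R$.

The norm bound gives $\|W_R\|\le3\sqrt d$. Up to a bounded diagonal matrix, $2W_1$ is a matrix of independent signs. By rigidity,
$$\|W_1\|=\sqrt\ell+O(1),\qquad\lambda_2(W_1)=\sqrt\ell+O(1).\tag{13}$$
Note that $\sqrt d=o(\gamma)$ and $\gamma=o(\sqrt n)$.

Put $X_1=QW_1Q$ and $X_R=Q(\gamma uu'+W_R)Q$. The top eigenvalue of $X_R$ is $\mu=(1+o(1))\gamma$, with unit eigenvector $y=u+o(1)$. Its other eigenvalues are at most $3\sqrt d$.

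We need three lemmas, proved in Appendices C.2–C.4. Write $\kappa=n+\tau$, and let $\Pi_3$ project onto the top three eigenvectors of $L_\tau$.

**Lemma 10.** *Uniformly in $\tau\ge0$,*
$$\lambda_3(L_\tau)\gtrsim\rho n/\kappa,\qquad\lambda_4(L_\tau)=\tilde O(\sqrt n/\kappa),\qquad\Pi_3=\Pi_{\mathcal G}+\tilde O(n^{-1/2}).$$
*Up to sign and an error $\tilde O(n^{-1/2})$, the fourth eigenvector is $x=x_1+\beta y$. Here $\beta\ge0$, and $x_1$ is supported on $C_1$ and sums to zero. If $\|x_1\|\ge1/2$, then $z=x_1/\|x_1\|$ satisfies $z'W_1z\ge\sqrt\ell-\tilde O(1)$. If $\tau\ge n/100$, then $\beta=\tilde O(n^{-1/2})$.*

For a unit vector $z$ on $C_1$ with zero sum, define
$$g(z)=\max_{\emptyset\ne F\subsetneq C_1}\frac{\big(\sum_{i\in F}z_i\big)^2}{|F|\,(1-|F|/\ell)}.$$
This is the largest reduction in the $K$-means objective for $z$ that comes from splitting $C_1$ in two.

**Lemma 11.** *Every such $z$ with $2z'W_1z\ge2\sqrt\ell-\ell^{0.05}$ satisfies $2/\pi-o(1)\le g(z)\le1-c$.*

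**Lemma 12.** *For each fixed $t>0$, if $c_0$ is small enough, at least $n^{0.9}$ nodes $i\in C_2$ have $\sqrt\ell\,y_i\ge t$.*

### C.1 Proof of the theorem

*Part i).* Let $\mathscr D_\tau$ be the population counterpart of $D_\tau$, and put $F=\mathscr D_\tau^{1/2}D_\tau^{-1/2}$. Then
$$L_\tau-\mathscr L_\tau=D_\tau^{-1/2}(A-P)D_\tau^{-1/2}+(F\mathscr L_\tau F-\mathscr L_\tau).$$
The first term is $O(d^{-1/2})$, block by block. The second is $O(\|(F-I)\Pi_{\mathcal C}\|)$. This is also $O(d^{-1/2})$, because the bounds on $W_1$ and $W_R$ control the mean square deviation of the degrees in each cluster.

For $\tau=O(1)$, three eigenvalues of $\mathscr L_\tau$ tend to $1$, $1$ and $2/5$. The fourth, with eigenvector $u$, is $(1+o(1))\gamma/d$. So the Davis–Kahan bound is $O(\sqrt d/\gamma)=O(\omega^{-1/2})$, and Lemma 1 gives $\hat f=O(1/\omega)$.

*Part ii).* Suppose $\hat f\le\varepsilon_0$, with $T_a$ matched to $C_a$. By (8), $\|\Pi_{\mathcal T}x\|\le\beta+O(\sqrt{\varepsilon_0})+o(1)$.

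We first show that $\beta>1/2$. Otherwise
$$\operatorname{tr}(\Pi_{\mathcal T}V_\tau V_\tau')\le3+\tfrac14+O(\sqrt{\varepsilon_0})+o(1).$$
But then $\|x_1\|^2\ge3/4-o(1)$. By Lemma 11, refining $\mathcal G$ with the best split of $C_1$ achieves at least $3+\frac34\cdot\frac2\pi-o(1)$. For small $\varepsilon_0$ this contradicts the optimality of $\mathcal T$.

Rotate $V_\tau$ so that it equals $[Z_{\mathcal G},x]+\tilde O(n^{-1/2})$, and multiply its rows by $\sqrt\ell$. By (8), up to errors $O(\sqrt{\varepsilon_0})+o(1)$, the means of $T_2$ and $T_3$ are
$$(0,1,0,0)\qquad\text{and}\qquad(0,0,1/\sqrt2,\beta/\sqrt2).$$
For all but $\tilde O(1)$ nodes $i\in C_2$, row $i$ is within distance 1 of $(0,1,0,a_i)$, where $a_i=\beta\sqrt\ell\,y_i$. If $a_i\ge0$, the squared distance from such a row to the first mean exceeds that to the second by at least $a_i/2-O(1)$.

Apply Lemma 12 with a large absolute constant $t$. It follows that at least $n^{0.9}/2$ nodes of $C_2$ lie outside $T_2$. They form a minority in the clusters that contain them, so $\|(I-\Pi_{\mathcal T})\mathbf 1_{C_2}\|^2\ge n^{0.9}/8$. Since $\hat{\mathscr L}_\tau(I-\Pi_{\mathcal T})=0$,
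$$\|L_\tau-\hat{\mathscr L}_\tau\|\ge\lambda_3(L_\tau)\,\|\Pi_3(I-\Pi_{\mathcal T})\|\gtrsim\rho n^{0.95}/\kappa.$$
By Lemmas 2 and 10, the denominator of (1) is at most $\tilde O(\sqrt n/\kappa)$. Hence $\mathrm{DKest}_\tau\ge n^{0.4}$.

*Part iii).* Here Lemma 10 gives $V_\tau V_\tau'=\Pi_{\mathcal G}+zz'+\tilde O(n^{-1/2})$. Put
$$g=g(z),\qquad\zeta=\|(I-\Pi_{\mathcal T})\Pi_{\mathcal G}\|_F^2=3-\operatorname{tr}(\Pi_{\mathcal T}\Pi_{\mathcal G}).$$
With $n_{ab}=|G_a\cap T_b|$, the definition of $g$ gives
$$\Big(\sum_{i\in T_b}z_i\Big)^2\le g\,n_{1b}\Big(1-\frac{n_{1b}}{\ell}\Big)\le g\sum_{a=1}^3n_{ab}\Big(1-\frac{n_{ab}}{|G_a|}\Big).$$
Dividing by $|T_b|$ and summing over the four clusters yields $\|\Pi_{\mathcal T}z\|^2\le g(1+\zeta)$. Comparing $\mathcal T$ with the best split of $C_1$ gives
$$3-\zeta+\|\Pi_{\mathcal T}z\|^2\ge3+g-\tilde O(n^{-1/2}).$$
By Lemma 11, these two inequalities imply
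$$\zeta=\tilde O(n^{-1/2}),\qquad\|\Pi_{\mathcal T}z\|^2\ge2/\pi-o(1).\tag{14}$$

We now bound the denominator of (1). Let $w$ be a unit vector that is constant on each $T_a$. Then
$$w'A_\tau w\ge2\rho\ell\,\|\Pi_{\mathcal G}w\|^2+w'Ww.$$
If $\|\Pi_{\mathcal G}w\|\ge n^{-1/8}$, this is at least $\sqrt n$. Otherwise (14) gives $\Pi_{\mathcal T}=\Pi_{\mathcal G}+ww'+o(1)$, and hence $(w'z)^2\ge2/\pi-o(1)$. Both $\|W\|$ and $z'Wz$ equal $(1+o(1))\sqrt\ell$, so $Wz=\sqrt\ell\,z+o(\sqrt\ell)$. Therefore
$$w'Ww\ge\big(2(w'z)^2-1-o(1)\big)\sqrt\ell\ge\big(4/\pi-1-o(1)\big)\sqrt\ell.$$
All regularized degrees are of order $\tau$. Lemma 2 thus gives $\lambda_4(\hat{\mathscr L}_\tau)\gtrsim\sqrt n/\tau$.

For the numerator, $\|A-P_0\|\lesssim\sqrt n$ and $\|\hat P-P_0\|\lesssim n\sqrt\zeta+\sqrt n=\tilde O(n^{3/4})$. Let $\hat D_\tau$ be the regularized degree matrix of $\hat P$. Then
$$\|(D_\tau^{-1/2}-\hat D_\tau^{-1/2})\Pi_{\mathcal G}\|\lesssim\tau^{-3/2}\,\frac{\|(A-\hat P)\mathbf 1\|}{\sqrt n}=\tilde O(n^{3/4}\tau^{-3/2}).$$
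The matrix $P_0+\tau J$ has norm $O(\tau)$ and the same range as $\Pi_{\mathcal G}$. It follows that $\|L_\tau-\hat{\mathscr L}_\tau\|=\tilde O(n^{3/4}/\tau)$. Hence $\mathrm{DKest}_\tau=\tilde O(n^{1/4})$. ∎

### C.2 Proof of Lemma 10

Write $L_\tau=L^*+E$, where $L^*=D_\tau^{-1/2}(P_0+\tau J)D_\tau^{-1/2}$. The matrix $L^*$ is positive semidefinite of rank three, and its least nonzero eigenvalue is $a\gtrsim\rho n/\kappa$. Also $\|E\|=\tilde O(\sqrt n/\kappa)$.

Up to relative errors $\tilde O(n^{-1/2})$, the entries of $D_\tau$ equal $t_1=\ell/2+\tau$ on $C_1$ and $t_R=d+\tau$ on $R$. So the projector onto the range of $L^*$ is $\Pi_{\mathcal G}+\tilde O(n^{-1/2})$. The three displayed claims follow from Weyl's inequality and Davis–Kahan.

We have $\|L^*(I-\Pi_3)\|\le2\|E\|$ and $L^*\preceq(L^*)^2/a$. Hence $\|(I-\Pi_3)L^*(I-\Pi_3)\|\le4\|E\|^2/a=\tilde O(1/\kappa)$. Therefore
$$(I-\Pi_3)L_\tau(I-\Pi_3)=X_1/t_1+X_R/t_R+\tilde O(1/\kappa).$$

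Let $\lambda$ be the top eigenvalue of $X_1/t_1+X_R/t_R$. Apply $Q$ to the fourth eigenvector of $L_\tau$, and let $x_1,x_R$ be the parts of the result on $C_1$ and $R$. Then
$$\|X_1x_1-\lambda t_1x_1\|+\|X_Rx_R-\lambda t_Rx_R\|=\tilde O(1).$$
Since $\lambda t_R\ge\mu$, the spectral gap of $X_R$ gives $x_R=\beta y+\tilde O(n^{-1/2})$. Interlacing gives $\lambda t_1\ge\lambda_2(W_1)$, so (13) yields the claim about $z$.

Finally, if $\tau\ge n/100$, then $t_R\gtrsim t_1$ and $\lambda t_R\gtrsim\sqrt n$. As $\|X_R\|=o(\sqrt n)$, we get $x_R=\tilde O(n^{-1/2})$. ∎

### C.3 Proof of Lemma 11

We show that the empirical law of the entries of $\sqrt\ell\,z$ tends to $N(0,1)$ in quadratic Wasserstein distance, uniformly in $z$. Splitting by sign then gives $g(z)\ge2/\pi-o(1)$. The bound $g(z)\le1-c$ follows because $N(0,1)$ is at positive distance from the two-point laws.

Related Gaussian limits are known for exact Wigner eigenvectors [11] and for approximate eigenvectors of random regular graphs [3]. We use the interpolation method of Carmona and Hu [6].

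Let $X=2W_1+O(1)$ be the matrix of signs. By rigidity, $O(\ell^{0.4})$ of its eigenvalues exceed $2\sqrt\ell-\ell^{0.1}$. The squared norm of the component of $z$ along the remaining eigenvectors is $O(\ell^{-0.05})$. By delocalization, $z$ is therefore within $o(1)$ of a unit vector $w$ with
$$\|w\|_\infty\le\ell^{-0.29},\qquad w'Xw\ge2\sqrt\ell-\ell^{0.1}.$$

Fix $\varepsilon>0$. Let $\Omega$ consist of the unit vectors $w$ with $\|w\|_\infty\le\ell^{-0.29}$ whose rescaled empirical law is at distance at least $\varepsilon$ from $N(0,1)$. It suffices to prove
$$\sup_{w\in\Omega}w'Xw\le(2-\varepsilon^2+o(1))\sqrt\ell.\tag{15}$$

First consider a symmetric matrix $\tilde X$ with independent standard Gaussian entries. The increments of $w'\tilde Xw$ between unit vectors $w$ and $\tilde w$ have variance at most $4\|w-\tilde w\|^2$. For a standard Gaussian vector $\chi$, the Sudakov–Fernique inequality gives
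$$E\sup_\Omega w'\tilde Xw\le2E\sup_\Omega\chi'w=E\sup_\Omega\frac{\|\chi\|^2+\ell-\|\chi-\sqrt\ell\,w\|^2}{\sqrt\ell}\le(2-\varepsilon^2+o(1))\sqrt\ell.$$
The last step holds because the empirical law of $\chi$ tends to $N(0,1)$.

To transfer this bound to $X$, take a $1/\ell$-net $\Omega_0\subset\Omega$ of size at most $(3\ell)^\ell$. With $\alpha=\ell^{0.51}$, define
$$\Phi(Y)=\alpha^{-1}\log\sum_{w\in\Omega_0}e^{\alpha w'Yw}.$$
Then $\sup_\Omega w'Xw\le\Phi(X)+2$ and $\Phi(\tilde X)\le\sup_\Omega w'\tilde Xw+o(\sqrt\ell)$.

Let $\langle\cdot\rangle$ denote the average over $\Omega_0$ with weights proportional to $e^{\alpha w'Yw}$. Differentiation gives $|\partial_{ij}^3\Phi|\lesssim\alpha^2\langle|w_iw_j|^3\rangle$. Since $\alpha\|w\|_\infty^2\le1$, moving one entry of $Y$ by at most 2 changes such averages by at most a constant factor.

For a uniform sign $\sigma$ and smooth $\varphi$, we have $|E\sigma\varphi(\sigma)-E\varphi'(\sigma)|\le2\sup_{[-1,1]}|\varphi''|$. Apply this and Gaussian integration by parts along $Y_t=\sqrt t\,X+\sqrt{1-t}\,\tilde X$. The second derivatives cancel, leaving
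$$\Big|\frac{d}{dt}E\Phi(Y_t)\Big|\lesssim\alpha^2E\Big\langle\sum_{i,j}|w_iw_j|^3\Big\rangle\le\alpha^2\ell^{-0.58}=\ell^{0.44}.$$
Thus $E\Phi(X)=E\Phi(\tilde X)+o(\sqrt\ell)$. Finally, $\Phi$ is convex and 2-Lipschitz in the independent entries, so $\operatorname{Var}\Phi(X)=O(1)$ by the Efron–Stein inequality. This proves (15). ∎

### C.4 Proof of Lemma 12

We use a leave-one-out argument, as is common in entrywise eigenvector analysis [1]. All vectors are restricted to $R$. The equation $X_Ry=\mu y$ reads
$$(\mu I-W_R)y=f,\qquad f=\gamma(u'y)u-\Pi_{\mathcal G}W_Ry.$$
The vector $f$ takes a constant value $f_b$ on $C_b$. The ratios $\sqrt\ell f_b/\gamma$ tend to $0$, $1/\sqrt2$ and $-1/\sqrt2$ for $b=2,3,4$.

Fix $i\in C_2$. Let $W^{(i)}$ be $W_R$ without row and column $i$, and let $w_i$ be the removed column without its diagonal entry. Put $e_{ibj}=w_i'(W^{(i)})^j\mathbf 1_{C_b\setminus\{i\}}$. The Schur complement formula and a Neumann series give
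$$y_i=[(\mu I-W_R)^{-1}]_{ii}\Big(f_2+\sum_{b=2}^4f_b\sum_{j\ge0}\mu^{-j-1}e_{ibj}\Big).\tag{16}$$
The prefactor is $(1+o(1))/\gamma$, uniformly in $i$.

Let $t'=2t+8$, and define
$$\mathcal E_i=\{t'\gamma\le e_{i30}\le2t'\gamma,\ |e_{i40}|\le\gamma\},\qquad\Xi_i=|e_{i20}|+\sum_{j\ge1}\sum_{b=2}^4(2/\gamma)^j|e_{ibj}|.$$
If $\mathcal E_i$ occurs and $\Xi_i\le\gamma$, then (16) gives $\sqrt\ell\,y_i\ge t'/\sqrt2-2-o(1)\ge t$.

The event $\mathcal E_i$ depends only on the numbers of neighbors of $i$ in $C_3$ and $C_4$. These events are therefore independent over $i\in C_2$. Each count is binomial with variance $(1+o(1))d/5$. By Stirling's formula, their common probability $\pi_n$ satisfies $\pi_n\ge\exp(-O(t'^2\omega))$. This is at least $n^{-0.05}$ when $c_0$ is small. So $(1+o(1))\ell\pi_n$ of the events occur.

Now condition on $W^{(i)}$, with $\|W^{(i)}\|\le3\sqrt d$, and on two counts that satisfy $\mathcal E_i$. The neighbors of $i$ in $C_3$ and $C_4$ are then uniform subsets of size $O(d)$, and its edges to $C_2$ remain independent. For a fixed vector $h$, the conditional mean of $w_i'h$ is $O(\gamma\|h\|/\sqrt\ell)$, and its conditional variance is $O(d\|h\|^2/\ell)$. Hence the conditional expectation of $\Xi_i$ is at most a constant times
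$$\sqrt d+\gamma\sum_{j\ge1}\big(6\sqrt d/\gamma\big)^j=o(\gamma).$$

The event $\|W_R\|\le3\sqrt d$ implies $\|W^{(i)}\|\le3\sqrt d$ for every $i$. On this event, Markov's inequality shows that only $o(\ell\pi_n)$ nodes satisfy both $\mathcal E_i$ and $\Xi_i>\gamma$, with probability tending to one. At least $\ell\pi_n/2\ge n^{0.9}$ nodes remain. ∎
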